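# heSRPT by Ranks: A Short Proof of Optimality for Power-Law Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that jobs of known sizes, all present at time 0, share a continuously divisible pool of servers, and that each job runs at rate $k^p$ on $k$ servers, where $0<p<1$. Berg, Vesilo and Harchol-Balter showed that an explicit policy, heSRPT, minimizes mean flow time in this setting.

This paper gives a short proof of their theorem which never compares completion orders. We rank the jobs by remaining size and observe that every policy which finishes the jobs does the same total amount of work on each rank. One application of the weighted AM–GM inequality then yields the optimal allocation and the optimal flow time, among all measurable policies. The equality case shows that the optimum is unique, up to null sets of times and renaming jobs of equal size.

## 1 Introduction

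A scheduler of parallelizable jobs has two competing aims. Concentrating servers on a short job removes that job quickly, while spreading them out gets more work done per unit time. For the speedup function $s(k)=k^p$, Berg, Vesilo and Harchol-Balter [3] found the exact compromise. Their policy, heSRPT, serves every unfinished job, with shares that depend only on the number of jobs and their order by size.

The policy takes one line to state, but its derivation takes a sequence of structural theorems. Our goal is to prove the same result from one identity and one inequality.

### Prior Work

The proof in [3] fixes a completion order and studies the best policy for that order. It shows that allocations are constant between departures, proves a scale-free property by induction, and derives a formula for the flow time. It then minimizes a relaxation of this formula and compares orders. The journal version [4] allows weights that favor small jobs, and settles the order first by an interchange argument. Li, Ju, Eryilmaz and Shroff [6] treat more general concave speedups using a perturbation argument and water-filling.

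Earlier, Aalto, Penttinen, Lassila and Osti [1, 2] studied flow time over symmetric rate regions in wireless systems and obtained optimal rates by a recursion. As we recall, their proof is an induction on the number of jobs, and their examples include $\ell_\alpha$-balls, which is the rate region arising here. We have not rechecked these two details.

The closest argument to ours is that of Jäger, Lindermayr and Zondervan [5, Section 2.1] for polytope scheduling. For each completion order they construct job prices such that priced work is done no faster than cost accrues. Under a submodularity condition, which covers concave speedup curves, they show that the optimum is the least of the resulting $M!$ linear bounds. We use the same comparison of priced work with cost, and claim no credit for it. The difference is that we attach prices to ranks, so there is one bound and no order to choose.

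Sorting remaining sizes is itself a classical device in the analysis of SRPT (see, for example, [7]). The fact about derivatives used in Lemma 1 is standard real analysis. None of our proofs relies on a result from the papers above.

### Our Model

We work in the model of [3]. There are $N$ servers, treated as one divisible resource, and $M$ jobs present at time 0, with sizes
$$x_1\ge x_2\ge\dots\ge x_M>0 .$$
A job holding any real number $k\ge0$ of servers runs at rate $s(k)=k^p$, where $0<p<1$.

A *policy* is a measurable function $\boldsymbol\theta(t)=(\theta_1(t),\dots,\theta_M(t))$ giving each job's share of the servers. Shares are nonnegative, sum to at most 1, and are zero for finished jobs. The remaining size of job $i$ is
$$x_i(t)=x_i-N^p\int_0^t\theta_i(u)^p\,du ,$$
and the job finishes at the first time $T_i$ at which this is zero. If $m(t)$ is the number of unfinished jobs, the total flow time is
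$$T=\sum_{i=1}^M T_i=\int_0^\infty m(t)\,dt ,$$
and the mean flow time is $T/M$. A policy that leaves a job unfinished forever has infinite cost, so from now on all policies finish all jobs.

### Why Completion Orders Can Be Ignored

At each time $t$, list all $M$ jobs by remaining size, largest first, with ties going to the lower index. The $k$th job in the list *holds rank $k$*. Write $y_k(t)$ for its remaining size and $\phi_k(t)$ for its share.

The set of unfinished jobs can be any subset, but the unfinished ranks are always $1,\dots,m(t)$. Moreover, jobs trade ranks only when their remaining sizes are equal, so a trade causes no jump in $y_k$. Each rank therefore behaves like a job, and the ranks finish shortest first under every policy.

### Contributions

- We give a short, self-contained proof of the main result of [3], its Theorems 7 and 8 (Theorem 1 below). We do not assume that an optimum exists or that policies are piecewise constant.
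- We read off uniqueness from the equality case (Theorem 2).
- As a by-product, in the same model, we minimize any positive holding cost that depends only on the number of unfinished jobs (Theorem 3). This also recovers the makespan result of [3] and the weighted result of [4].

## 2 A Warm-up: Two Jobs

We first show informally where the constants come from. Take $M=2$, $N=1$ and $p=1/2$. We look for a quantity $y_1+by_2$ that can fall at rate $m(t)$ but no faster.

With one job left, it falls at rate $\sqrt{\phi_1}\le1$. With two jobs left, Cauchy–Schwarz bounds its rate of decrease by
$$\sqrt{\phi_1}+b\sqrt{\phi_2}\le\sqrt{1+b^2}.$$
The right side equals 2 when $b=\sqrt3$. Integrating over time gives $T\ge x_1+\sqrt3\,x_2$. Equality requires $(\phi_1,\phi_2)=(1/4,3/4)$ while both jobs are present, which is the heSRPT allocation.

## 3 Minimizing Total Flow Time

### 3.1 Overview of Our Results

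Let $c=1/(1-p)>1$, and for $1\le k\le m\le M$ define
$$h_k(m)=\Big(\frac km\Big)^c-\Big(\frac{k-1}m\Big)^c,\qquad a_k=\big(k^c-(k-1)^c\big)^{1-p}.$$
Telescoping, strict convexity of $u^c$, and $c(1-p)=1$ give, respectively,
$$\sum_{k=1}^m h_k(m)=1,\qquad 0<h_1(m)<\dots<h_m(m),\qquad a_k=m\,h_k(m)^{1-p}.\tag{1}$$
When $m$ jobs are unfinished, **heSRPT** gives them the shares $h_1(m),\dots,h_m(m)$ in order of increasing index.

**Theorem 1 (Optimal Allocation and Flow Time).** *In the model above, heSRPT minimizes total flow time. It finishes the jobs in the order $M,M-1,\dots,1$, so its allocation is $\theta_i^*(t)=h_i(m(t))$ for $1\le i\le m(t)$. Its total flow time is*
$$T^*=\frac1{N^p}\sum_{k=1}^M a_kx_k .$$

**Theorem 2 (Uniqueness).** *In the same model, every optimal policy agrees with heSRPT at almost every time, after renaming jobs of equal size.*

Theorem 8 of [3] writes the coefficient of $x_k$ in terms of $\omega_k=(k-1)^c/(k^c-(k-1)^c)$. The two forms agree, since $1+cp=c$ gives
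$$k(1+\omega_k)^p-(k-1)\omega_k^p=\frac{k^c-(k-1)^c}{(k^c-(k-1)^c)^p}=a_k .$$

Section 3.2 proves the one lemma we need. Theorem 1 is proven in Section 3.3, and Theorem 2 in Section 3.4.

### 3.2 A Property of Every Policy

**Lemma 1 (Work per Rank).** *Under any policy, $y_k$ is Lipschitz and $y_k'=-N^p\phi_k^p$ almost everywhere. Hence rank $k$ receives exactly $x_k$ units of work:*
$$N^p\int_0^\infty\phi_k(t)^p\,dt=x_k .$$

*Proof.* Each $x_i(t)$ is Lipschitz, and so is $y_k(t)=\max_{|S|=k}\min_{i\in S}x_i(t)$. These functions are therefore differentiable almost everywhere. A zero of $y_k(t)-x_i(t)$ at which the derivative exists and is nonzero is an isolated zero, and there are only countably many of those. So at almost every time at which job $i$ holds rank $k$,
$$y_k'(t)=x_i'(t)=-N^p\phi_k(t)^p .$$
Some job holds rank $k$ at every time, and $y_k$ falls from $x_k$ to 0. Integrating gives the identity. ∎

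### 3.3 Finding the Optimal Allocation and Flow Time

We use the weighted AM–GM inequality: $u^{1-p}v^p\le(1-p)u+pv$ for $u,v\ge0$, with equality exactly when $u=v$.

*Proof of Theorem 1.* Take any policy, and write $m=m(t)$ and $\phi_k=\phi_k(t)$. By Lemma 1 and (1),
$$
\begin{aligned}
\frac1{N^p}\sum_{k=1}^M a_kx_k
&=\int_0^\infty m\sum_{k=1}^{m}h_k(m)^{1-p}\phi_k^{\,p}\,dt\\
&\le\int_0^\infty m\sum_{k=1}^{m}\big((1-p)h_k(m)+p\,\phi_k\big)\,dt
\;\le\;\int_0^\infty m\,dt=T .
\end{aligned}\tag{2}
$$

Under heSRPT, every unfinished job has share at least $M^{-c}$, so all jobs finish. If $i<j$, then job $j$ starts no larger than job $i$ and runs strictly faster while both are present. Thus job $j$ finishes first, and
$$x_i(t)>x_j(t)\qquad\text{for }0<t<T_i .\tag{3}$$
So job $k$ always holds rank $k$. This means $\phi_k=h_k(m)$ for all $k\le m$, and (2) holds with equality. ∎

### 3.4 The Optimal Policy Is Unique

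*Proof of Theorem 2.* An optimal policy attains equality in (2), so $\phi_k(t)=h_k(m(t))$ for almost every $t$ and all $k\le m(t)$. By Lemma 1, the vector $(y_1,\dots,y_M)$ then moves at a constant velocity, determined by its number of positive entries, until another entry reaches zero. Its trajectory is therefore the same as under heSRPT.

By (3), $y_k$ differs from all other entries from just after time 0 until it reaches zero. By continuity, one job holds rank $k$ throughout that interval. This job has initial size $x_k$ and receives the share $h_k(m(t))$ almost everywhere until it finishes. Rename it job $k$. ∎

The structural properties of the optimum in [3] can now be read from the formula. The allocation is constant between departures, finishes the shortest job first, and does not depend on the numerical sizes. It is also scale-free, since $\theta_i^*/\sum_{j\le i}\theta_j^*=h_i(i)$ throughout the life of job $i$.

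## 4 Discussion

### 4.1 What Has Been Removed?

Compared with [3, 4], the proof needs no reduction to piecewise constant policies, no scale-free theorem, and no first-order conditions. Lemma 1 replaces both the comparison of orders in [3] and the interchange argument in [4].

Compared with [5], it needs no recursive construction of prices, no submodularity, and no minimum over orders. The argument of [5] applies to many more rate regions, and it too can be shortened for the present model: compute its prices by Hölder's inequality, select the best order by the rearrangement inequality, and check attainment directly. Our gain over that specialization is more modest. It bounds each order and then compares the bounds, while (2) treats all policies at once, so optimality becomes a single pointwise condition.

Unlike the rearrangement step, Lemma 1 also does not need the coefficients $a_k$ to be increasing. The next result takes advantage of this.

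### 4.2 Other Objectives

This subsection is not needed for Theorems 1 and 2. Let $z(0)=0$ and $z(1),\dots,z(M)>0$, and consider the holding cost
$$J=\int_0^\infty z(m(t))\,dt .$$
Put $X_k=\sum_{i\le k}x_i^{1/p}$. Let $g$ be the piecewise linear function whose graph is the lower convex hull of the points $(X_k,z(k)^c)$ for $0\le k\le M$. This construction is familiar from isotonic regression [8]. Define $d_k=g(X_k)-g(X_{k-1})$.

**Theorem 3 (Holding Costs).** *In the model of Section 1, $J$ is minimized by dividing the servers among the unfinished jobs in proportion to $d_i$. The minimum is $N^{-p}\sum_k d_k^{1-p}x_k$.*

The proof is in Appendix A. Two special cases recover known results.

- **Makespan.** If $z(m)=1$ for all $m\ge1$, then $g$ is linear and $d_i=x_i^{1/p}/X_M$. This is the heLRPT policy of [3], with makespan $N^{-p}X_M^p$.
- **Weights that favor small jobs.** Let $0<w_1\le\dots\le w_M$ and $z(m)=w_1+\dots+w_m$. Any $m$ jobs weigh at least $z(m)$, so $\sum_i w_iT_i\ge J$, with equality for the completion order $M,\dots,1$. The slopes $(z(k)^c-z(k-1)^c)/x_k^{1/p}$ are strictly increasing. Hence $d_k=z(k)^c-z(k-1)^c$, and by Appendix A the policy of Theorem 3 follows that order. It therefore minimizes $\sum_i w_iT_i$, which gives the policy and value in Theorems 5 and 6 of [4].

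### 4.3 Limitations

Theorem 1 is a known result, and our contribution is its proof. We keep the assumptions of [3]: there are no arrivals, servers are divisible, and all jobs have the same speedup $k^p$. Lemma 1 needs a common speedup function, and (2) needs the power law. The scale-free property is stated in [3] for every prescribed completion order, as a tool for finding the optimum. We do not need that version and recover the property only for the optimal policy.

## 5 Conclusion

Once jobs are tracked by rank, the work done on each rank no longer depends on the policy. Pricing that work at $a_k$ per unit bounds the flow time from below by AM–GM, and heSRPT is the case of equality.

## Appendix A: Proof of Theorem 3

Let $\sigma_i=d_i/x_i^{1/p}$ be the slope of $g$ on $[X_{i-1},X_i]$. These slopes are nondecreasing and $\sigma_1=\min_{k\ge1}z(k)^c/X_k>0$, so every $d_i$ is positive. Let $D_m=d_1+\dots+d_m=g(X_m)$. Then $D_m\le z(m)^c$, with equality at the vertices of the hull. In particular, equality holds if $m=M$ or $\sigma_m<\sigma_{m+1}$.

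For any policy and any time with $m\ge1$ unfinished jobs, AM–GM gives
$$\sum_{k=1}^m d_k^{1-p}\phi_k^p=D_m^{1-p}\sum_{k=1}^m\Big(\frac{d_k}{D_m}\Big)^{1-p}\phi_k^p\le D_m^{1-p}\le z(m).$$
Integrating and applying Lemma 1 yields $J\ge N^{-p}\sum_k d_k^{1-p}x_k$.

Under the proportional policy, each unfinished job $i$ has received $d_i^{\,p}\,u(t)$ units of work by time $t$. Here $u$ is common to all jobs and grows at rate at least $(N/D_M)^p$ while any job remains. Job $i$ thus finishes when $u$ reaches $x_i/d_i^{\,p}=\sigma_i^{-p}$.

It follows that, until the system empties, the unfinished set is $\{1,\dots,m\}$ with $m=M$ or $\sigma_m<\sigma_{m+1}$. At all such times $\theta_i=d_i/D_m$ for $i\le m$, and
$$\sum_{i=1}^m d_i^{1-p}\theta_i^p=D_m^{1-p}=z(m).$$
Integrating, and using $N^p\int_0^\infty\theta_i^p\,dt=x_i$, shows that this policy attains the lower bound. ∎
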